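\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\CMALight}{\texttt{CMA Light}}

\title{Beyond the batch losses: near-tight communication bounds for smooth non convex finite sum optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mini-batch that has been loaded offers much more than a gradient. Controlled minibatch algorithms such as \CMALight\ use its loss, and one could also use its curvature, its proximal map or its exact minimizers. We ask whether any such information lowers the worst-case number of accesses to the data. Consider the average of $P\ge3$ non-negative, coercive, $L$-smooth functions on $\R^n$ with initial gap at most $\Delta$. Let $T=L\Delta/\epsilon^2\ge2^{14}$ and $n\ge C\log^2(PT)$, where $C$ is an absolute constant. We prove that $P$ players, each of whom knows one function completely and has unlimited computing power, must exchange $n(P+\sqrt P\,T)$ bits in the worst case to find an $\epsilon$-stationary point, and that this many suffice. Here and below, bounds hold up to factors polylogarithmic in $nPT$. It follows that an algorithm with memory nearly linear in $n$ needs $P+\sqrt P\,T$ accesses to the batches, and $T$ epochs if their order is cyclic, whatever it computes on each batch. No oracle model is assumed. The hard functions have descriptions of length exponential in $n$.
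\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the finite sum problem
\begin{equation}\label{eq:problem}
\min_{w\in\R^n} f(w)=\frac1P\sum_{i=1}^P f_i(w),
\end{equation}
whose components have $L$-Lipschitz gradients and need not be convex. In the training of a predictive model, $f_i$ is the loss on the $i$-th batch of data. We look for an \emph{$\epsilon$-stationary point}, that is, a point with $\|\nabla f(w)\|\le\epsilon$. We assume $f(0)-\inf f\le\Delta$ and write
\[
T=L\Delta/\epsilon^2 .
\]

On a large dataset the scarce resources are accesses to the data and memory. The Controlled Minibatch Algorithm (CMA) \cite{cma} supervises the epochs of an incremental method with a watchdog test and a derivative-free linesearch, at the price of additional passes. Coppola, Liuzzi and Palagi \cite{light} observed that an epoch yields the batch losses at no cost, and designed \CMALight\ to run the test on their sum. The idea is developed further in \cite{fcma}. It raises a general question. Among all the quantities that can be extracted from a batch while it is loaded, is there one that substantially reduces the number of times the batches must be loaded?

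Oracle complexity answers this question only for a list of quantities fixed in advance. With values and gradients of $f$, order $T$ evaluations are necessary and sufficient \cite{carmon}. With values and gradients of single components, $O(P+\sqrt P\,T)$ evaluations suffice \cite{spider,page}. Matching lower bounds were obtained in those works under mean-squared smoothness, and by Peng, Tang and Jia \cite{peng} when each component is $L$-smooth. Other oracles need their own arguments, as in \cite{ekz} for higher derivatives and in \cite{ws} for proximal maps of convex functions. None of these results applies to a method that inspects the batch itself.

Communication complexity, brought into optimization by Tsitsiklis and Luo \cite{tl}, makes no restriction of this kind. Each function is given in full to one player, and only the bits exchanged are counted. Lower bounds in this model are known for convex and linear algebraic problems \cite{tl,vww,ka}. For smooth non convex problems, the bounds of \cite{huang} concern zero-respecting algorithms with a prescribed compressor. The closest unrestricted results are those on local search \cite{bdn} and potential games \cite{br}. They establish hardness, but do not determine the dependence on $n$, $P$ and $T$ for Problem \eqref{eq:problem}. To our knowledge this dependence was unknown even for a bounded number of players.

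Our main objective is to determine it. We prove that, if $P\ge3$, $T\ge2^{13}$ and $n\ge C\log^2(PT)$, the randomized communication complexity of finding an $\epsilon$-stationary point is
\[
\widetilde\Theta\Big(n\Big(P+\sqrt P\,\frac{L\Delta}{\epsilon^2}\Big)\Big)\quad\text{bits},
\]
where the tilde hides powers of $\log(nPT)$. Thus variance reduction with rounded gradients is optimal among all methods up to such factors, however much they compute locally and however they compress. For minibatch algorithms that store a few vectors, the question above has a negative answer in the worst case.

The proof has three parts. First, we build a smooth function whose stationary points can be found only by following a chain of about $T$ passwords, although only $O(\log T)$ of them are checked at any one point. This uses the idea of pebbling \cite{bennett,hy}, arranged to lose only logarithmic factors, and auxiliary variables that report the input of a player, as in \cite{br}. Second, we hide the passwords in a table shared by two groups of players. We analyze it by a simulation in the spirit of query-to-communication lifting \cite{gpw}, based on a variant of the Hellinger argument of \cite{bjks}. Third, about once every $\sqrt P$ passwords, the chain requires a key of order $n$ bits of which each remaining player has a very noisy copy. Weak signals spread over the components also appear in \cite{peng}, and recovering a key is a form of distributed mean estimation \cite{bgmnw,bho}. We prove a version of it for keys drawn from a code and exponentially small success probabilities.

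Section \ref{sec:assumptions} contains the assumptions, the model and the upper bound. The lower bound is proved in Section \ref{sec:lower} and applied to minibatch algorithms in Section \ref{sec:consequences}. Section \ref{sec:conclusions} discusses its limits.

\section{Initial assumptions and background}
\label{sec:assumptions}
We work in the setting of \cite{light}, with the sum normalized to an average. No growth condition or variance bound is imposed. The parameters $n,P,L,\Delta,\epsilon$ are known to the algorithms.

\begin{assumption}\label{ass:smooth}
Each $f_i$ is differentiable and $\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|$ for all $w,w'\in\R^n$.
\end{assumption}

\begin{assumption}\label{ass:coercive}
Each $f_i$ is non-negative and coercive.
\end{assumption}

\begin{assumption}\label{ass:gap}
$f(0)-\inf f\le\Delta$.
\end{assumption}

Algorithm \ref{alg:general} describes the minibatch methods that we consider. Its only restriction is that $S$ bits are carried from one batch to the next. The random seed is not charged to the memory. All maps in this paper are assumed measurable.

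\begin{algorithm}[htb]
\caption{General minibatch algorithm with $S$ bits of memory and $V$ visits}
\label{alg:general}
\begin{algorithmic}[1]
\State Draw a random seed and set the state to $0\in\{0,1\}^S$
\For{$t=1,\dots,V$}
\State Choose an index $i$ as a function of $t$, the state and the seed
\State Replace the state by any function of $t$, the state, the seed and the whole function $f_i$
\EndFor
\State Output a point $w$ that is a function of the state and the seed
\end{algorithmic}
\end{algorithm}

In a \emph{protocol} of length $B$, player $i$ knows $f_i$, and all players share a random seed. They write at most $B$ bits on a common board. The speaker at each step and the final output are determined by the board and the seed. Algorithm \ref{alg:general} gives a protocol of length $VS$, because the visited player can write the new state. An algorithm or a protocol \emph{solves} Problem \eqref{eq:problem} if its output is $\epsilon$-stationary with probability at least $2/3$ whenever Assumptions \ref{ass:smooth}--\ref{ass:gap} hold. We use the basic \emph{rectangle property}: for a fixed seed, the inputs consistent with a given content of the board form a product set.

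The upper bound is the SPIDER method \cite{spider} in finite precision. Modular arithmetic, used as in \cite{davies}, avoids any dependence on the size of the component gradients.

\begin{proposition}\label{prop:upper}
Let $T\ge1$. Algorithm \ref{alg:general} can solve Problem \eqref{eq:problem} with $S=O(n\log(2nPT))$ and $V=O(P+\sqrt P\,T)$. With the same memory, it can solve it in $O(T)$ epochs in the cyclic order $1,\dots,P$.
\end{proposition}
\begin{proof}
Put $\zeta=\epsilon/(42L)$, $J=\lceil504T\rceil$, $r=\lceil\sqrt P\rceil$ and $w_0=0$. If $r$ divides $t$, compute $v_t=\sum_i\nabla f_i(w_t)/P$ by one epoch. Otherwise obtain $v_t$ by adding to $v_{t-1}$ the vectors $(\nabla f_i(w_t)-\nabla f_i(w_{t-1}))/r$ for $r$ independent uniform indices $i$. Round each summand to the grid of mesh $L\zeta/(4P\sqrt n)$. At most $5P$ summands enter $v_t$, so their total rounding error is at most $L\zeta$. The step $d_t=w_{t+1}-w_t$ is $-\zeta v_t/\|v_t\|$ (zero if $v_t=0$), with coordinates rounded toward zero to multiples of $\zeta/(2\sqrt n)$. Hence $\|d_t\|\le\zeta$ and $\langle v_t,d_t\rangle\le-\zeta\|v_t\|/2$.

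The sampling errors are martingale differences with second moment at most $L^2\zeta^2/r$ per step. Therefore $e_t=v_t-\nabla f(w_t)$ satisfies $\E\|e_t\|\le2L\zeta$. Summing the inequality
\[
f(w_{t+1})\le f(w_t)-\tfrac12\zeta\|\nabla f(w_t)\|+\tfrac32\zeta\|e_t\|+\tfrac12L\zeta^2
\]
gives $J^{-1}\sum_{t<J}\E\|\nabla f(w_t)\|\le2\Delta/(J\zeta)+7L\zeta\le\epsilon/3$. We output $w_t$ for a uniform $t<J$ and apply Markov's inequality.

We always have $\|w_t\|\le J\zeta$ and $\|v_t\|\le\sqrt{2L\Delta}+L\zeta(J+r+1)$. So the coordinates of $v_t$ can be accumulated modulo a multiple of the mesh just above twice this bound. Each stored number then takes $O(\log(2nPT))$ bits. For the cyclic order, take $r=1$.
\end{proof}

From now on $c$ and $C$ denote positive absolute constants, which may change from line to line. Logarithms are natural, and $G$, with or without indices, is a standard Gaussian vector. The following standard fact will be used twice.

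\begin{lemma}\label{lem:gauss}
Let $G\in\R^m$, and let $\mu$ and $\Sigma$ be its mean and covariance conditionally on a set of Gaussian measure $p>0$. Then
\[
\|\mu\|^2\le2\log(1/p),\qquad m-\operatorname{tr}\Sigma\le2\sqrt{m\log(1/p)} .
\]
\end{lemma}
\begin{proof}
The conditional law has relative entropy $\log(1/p)$ with respect to the law of $G$. Put $s=\operatorname{tr}\Sigma/m$. Since Gaussians maximize entropy for a given variance, this relative entropy is at least $\|\mu\|^2/2+m(s-1-\log s)/2$. Finally, $s-1-\log s$ is non-negative, and it is at least $(1-s)^2/2$ for $s\le1$.
\end{proof}

\section{Communication complexity of the finite sum problem}
\label{sec:lower}
We first define a random instance and show that its stationary points reveal a password. We then prove that this password is expensive to find.

Let $C_1$ and then $C_2$ be sufficiently large absolute constants, and set
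\[
\lambda=\lceil C_1\log(nPT)\rceil,\qquad M=\lambda^{C_2},\qquad K=100M .
\]
Let $\ell=2^{k_0}$ be the least power of two that is at least $K^2\sqrt P$, and let $2^h$ be the greatest power of two that is at most $T/K^{11}$. For the construction we assume
\begin{equation}\label{eq:regime}
P\ge3,\qquad n\ge100\lambda^2,\qquad T\ge4K^{13}\sqrt P .
\end{equation}
Then $k_0\le h<\lambda$, and $N:=2^{h-k_0}\ge T/(4K^{13}\sqrt P)$.

\subsection{The hard instance}

\paragraph{The tree and the variables.}
Take the complete binary tree of height $h$. Number its $H=2^{h+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. The root is $H$. Let $k(v)$ be the height of $v$, which is zero at the leaves, and let $\bin(v)\in\{0,1\}^\lambda$ be the binary expansion of $v$. The $N$ nodes of height $k_0$ are called \emph{blocks}, and $g(v)$ is the block above a leaf $v$.

The left children of a given height form one \emph{slot}, the right children of that height form another, and the root has its own. We write $\rho(v)$ for the slot of $v$ and $k(\rho)$ for the height of a slot $\rho$. The optimization variable is
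\[
w=\Big(\big(2^{k(\rho)/2}x_\rho,\;2^{k(\rho)/2}o_\rho\big)_\rho,\ \ell y,\ u\Big),\qquad
x_\rho\in\R^{2\lambda},\quad o_\rho\in(\R^2)^{\lambda+1},\quad y\in\R^\lambda,\quad u\in\R^b,
\]
where $b\ge n/2$ is chosen so that $w\in\R^n$. Derivatives are taken with respect to $w$ unless one of the unscaled variables $x_\rho,o_\rho,y,u$ is indicated.

Let $\mathcal C$ be a maximal $1$-separated subset of the ball of radius $3$ centered at $0\in\R^b$. Comparing volumes gives $3^b\le|\mathcal C|\le7^b$. The set of \emph{addresses} of an internal node is $\mathcal A_v=\{\bin(v)\}\times\{0,1\}^\lambda$. For a leaf it is $\mathcal A_v=\{\bin(v)\}\times\{0,1\}^\lambda\times\mathcal C$. Correspondingly, put $p_\rho=x_\rho$ if $k(\rho)>0$ and $p_\rho=(x_\rho,u)$ if $k(\rho)=0$. Distinct addresses belonging to one slot are at distance at least $1$.

\paragraph{The inputs.}
Draw independent uniform \emph{passwords} $s_2,\dots,s_H\in\{0,1\}^\lambda$, and put $s_1=s_{H+1}=0$. For each block $g$, draw an independent uniform \emph{key} $\kappa_g\in\mathcal C$. Let $\bar x_v=(\bin(v),s_v)$. The \emph{true address} $a_v$ is $\bar x_v$ for an internal node and $(\bar x_v,\kappa_{g(v)})$ for a leaf.

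The \emph{table} $z=(z_{a,r})$ has a row for each address $a$ and columns $r=0,\dots,\lambda$. Row $a_v$ is $(1,s_{v+1})$, and every other row is zero. So the row of a true address confirms it and discloses the next password.

Split the players into two groups of size $P_1=\lfloor P/3\rfloor$ and a third of size $Q=P-2P_1$. All players of the first group receive the array $X$, and all those of the second receive $Y$, where
\begin{equation}\label{eq:XY}
X=D+G/n,\qquad Y=D+\pi z+G'/n\pmod{2\pi}.
\end{equation}
Here $D$ has the shape of $z$, with independent entries uniform on $\R/2\pi\mathbb Z$. Player $i$ of the third group receives, for each block $g$,
\begin{equation}\label{eq:xi}
\xi_{i,g}=\kappa_g+\sigma G_{i,g},\qquad \sigma^2=2^{-12}Q/b .
\end{equation}
The array $D$, the Gaussians, the passwords and the keys are independent. Let $\bar\xi_g$ be the average of $\xi_{i,g}$ over the third group. We call the input \emph{good} if
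\[
\|G-G'\|_\infty\le n/2,\qquad \|\bar\xi_g-\kappa_g\|\le1/32,\qquad \|\xi_{i,g}\|\le4\sqrt P\qquad\text{for all }i,g .
\]
The table has at most $e^{3n}$ entries, and a standard Gaussian in $\R^b$ has norm above $2\sqrt b$ with probability at most $e^{-b/2}$. By a union bound, the input is good with probability at least $0.99$.

\paragraph{The reward.}
Fix a smooth function $\theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\theta'>0$ on $(0,1)$. For a number $q$ and a vector $x$ of any dimension $d$, put
\begin{gather*}
\alpha(q)=\theta(5q-3),\qquad \beta(q)=\theta(5q-1),\qquad \gamma(x)=\theta(2-8\|x\|),\qquad \psi(x)=\theta(4-12\|x\|),\\
\omega(x)=e^{-\|x\|^2/\lambda},\qquad \Gamma(x)=\operatorname{dist}(x,[-2,2]^d)^2 .
\end{gather*}
The bump $\gamma$ equals $1$ for $\|x\|\le1/8$ and $0$ for $\|x\|\ge1/4$. The bump $\psi$ equals $1$ on the support of $\gamma$ and $0$ for $\|x\|\ge1/3$. Their first two derivatives have operator norms bounded independently of $d$.

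Given numbers $q_v,\omega_v\in[0,1]$, we define $W_v$ and $U_v$ from the leaves upward. Write $k=k(v)$ and $E_k=(3k+1)2^k$. At a leaf, $W_v=\omega_v$. At a node with left child $v'$ and right child $v''$,
\begin{equation}\label{eq:W}
W_v=U_{v'}+\alpha(q_{v'})\big[U_{v''}+\alpha(q_{v''})2^k\omega_v\big]+\mathbf 1_{\{k=k_0\}}\,\ell\,\omega(y-\bin(v)).
\end{equation}
At every node,
\begin{equation}\label{eq:U}
U_v=(1-\beta(q_v))W_v+\beta(q_v)E_k+2^kq_v .
\end{equation}
One should read $q_v\approx1$ as saying that the password of $v$ is on display. In that case the full reward $E_k$ of the subtree is paid without further checks, and the lower slots are free for reuse.

Let $\Pi_v$ be the weight of $U_v$ in $U_H$. It is the product of $1-\beta(q_j)$ over the strict ancestors $j$ of $v$, and of $\alpha(q_j)$ over the left siblings $j$ of $v$ and of its ancestors. Three properties follow from the recursion.
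\begin{itemize}
\item[(a)] By induction, $0\le W_v\le E_{k(v)}$. Hence $0\le U_H\le(3h+2)2^h$, and $U_H$ is non-decreasing in each $q_v$ and $\omega_v$. Moreover $\partial U_H/\partial q_v\ge2^{k(v)}\Pi_v$.
\item[(b)] The weight of $W_v$ in $U_H$ is $\Pi_v(1-\beta(q_v))$. For two distinct nodes of equal height, these weights have disjoint closed supports. Indeed, if $j$ is the left child of their lowest common ancestor, one contains the factor $1-\beta(q_j)$ and the other contains $\alpha(q_j)$.
\item[(c)] $U_H$ is affine in the vector $(\omega_v)$. For $v>1$, the coefficient of $\omega_v$ contains the factor $\alpha(q_{v-1})$. Indeed, $v-1$ is the right child of $v$ if $v$ is internal, and otherwise it is the left sibling of $v$ or of an ancestor of $v$.
\end{itemize}
The \emph{ideal reward} $U(w)$ is $U_H$ evaluated at
\begin{equation}\label{eq:ideal}
q_v=\gamma(p_{\rho(v)}-a_v),\qquad \omega_v=\omega(x_{\rho(v)}-\bar x_v).
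\end{equation}

\paragraph{The components.}
No player knows $U$. The first group will force $o_\rho$ to report the row of $X$ addressed by $p_\rho$, and the second will decode it. With $\mathbf e(t)=(\cos t,\sin t)$, define
\[
A_\rho(p)=\sum_{v\in\rho}\sum_{a\in\mathcal A_v}\psi(p-a)\big(\mathbf e(X_{a,r})\big)_{r=0}^\lambda,\qquad
\Phi_X=K\sum_\rho2^{k(\rho)}\sqrt{1+\|o_\rho-A_\rho(p_\rho)\|^2}.
\]
For $a\in\mathcal A_v$, the decoded entries are $\hat z_{a,r}=\theta\big(\tfrac12-\langle o_{\rho(v),r},\mathbf e(Y_{a,r})\rangle\big)$. Put $\hat s_1=0$ and
\[
\hat q_v=\sum_{a\in\mathcal A_v}\gamma(p_{\rho(v)}-a)\hat z_{a,0},\qquad
\hat s_{v+1}=\sum_{a\in\mathcal A_v}\psi(p_{\rho(v)}-a)(\hat z_{a,r})_{r=1}^\lambda .
\]
Let $\hat U_Y(w)$ be $U_H$ evaluated at $\hat q_v$ and $\hat\omega_v=\omega\big(x_{\rho(v)}-(\bin(v),\hat s_v)\big)$. Finally, put
\begin{align*}
\Psi_\xi&=-K\,\gamma(u/\ell)\sum_g\gamma(y-\bin(g))\,\langle\xi_g,u\rangle,\\
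\Phi_0&=\sum_\rho2^{k(\rho)}\big(\Gamma(x_\rho)+\Gamma(o_\rho)\big)+\ell\,\Gamma(y)+\tfrac12K\|u\|^2 .
\end{align*}
The components in the three groups are, respectively,
\[
f_i=\Phi_0+\frac P{P_1}\Phi_X,\qquad f_i=\Phi_0-\frac P{P_1}\hat U_Y,\qquad f_i=\Phi_0+\frac PQ\Psi_{\xi_i}.
\]
Each depends only on the input of its player, and their average is
\[
f=\Phi_0+\Phi_X-\hat U_Y+\Psi_{\bar\xi}.
\]

\begin{lemma}\label{lem:regular}
For a good input, after a fixed constant is added to all components, Assumptions \ref{ass:smooth}--\ref{ass:gap} hold with smoothness constant $K^3$ and gap $K^22^h$. Moreover, $\|\nabla_{o_\rho}\hat U_Y\|\le M2^{k(\rho)}$ and $\|\nabla_uU\|\le M$, and the map $w\mapsto(2^{k(\rho)/2}A_\rho(p_\rho))_\rho$ is $M$-Lipschitz.
\end{lemma}
\begin{proof}
In each sum over addresses the bumps have disjoint supports. So $A_\rho$, $q_v$, $\omega_v$, $\hat q_v$ and $\hat\omega_v$ have first and second derivatives of norm $\lambda^{O(1)}$ in the unscaled variables.

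Expanding \eqref{eq:W} and \eqref{eq:U} writes $U_H$ as the sum over the nodes of
\[
\Pi_v\Big[\beta(q_v)E_k+2^kq_v+2^k(1-\beta(q_v))\big(\alpha(q_{v'})\alpha(q_{v''})\omega_v+\mathbf 1_{\{k=k_0\}}\omega(y-\bin(v))\big)\Big],
\]
with the two factors $\alpha$ omitted at a leaf. By (b), near any point all but at most two terms of each height vanish. For both $U$ and $\hat U_Y$, a term of height $k$ is a sum of at most four products of $O(h)$ factors in $[0,1]$, with coefficients at most $E_k$. Its first two derivatives in the unscaled variables are therefore at most $2^k\lambda^{O(1)}$.

Such a term involves only slots of height at least $k-1$. It involves $u$ only if $k\le1$, and $y$ only if $k=k_0$. This gives the two gradient bounds, since $C_2$ is large. It also shows that each variable in the term is scaled in $w$ by at least $2^{(k-1)/2}$, so that $\|\nabla^2\hat U_Y\|\le M$. The same scaling gives the Lipschitz bound and $\|\nabla^2\Phi_X\|\le KM$.

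The function $\Psi_{\xi_i}$ is a linear function of slope at most $4K\sqrt P$ multiplied by cutoffs at scale $\ell$ in $w$, and it vanishes for $\|u\|\ge\ell/4$. Its Hessian thus has norm at most $CK\sqrt P/\ell\le1$. Since $\Phi_0$ is $K$-smooth and the weights $P/P_1$, $P/Q$ are at most $5$, every component is $K^3$-smooth.

The function $\Phi_0$ is coercive, and the other terms are bounded below uniformly over good inputs. This gives Assumption \ref{ass:coercive}. Finally, before the constant is added, $f(0)\le K2^{h+2}\sqrt{\lambda+2}$, while $\|\bar\xi_g\|\le4$ gives $f\ge-(3h+2)2^h-8K$.
\end{proof}

The next lemma shows that the instance has no spurious stationary points, not even saddles.

\begin{lemma}\label{lem:stationary}
If the input is good and $\|\nabla f(w)\|\le K^{-3}$, then $\|x_{\rho(H)}-\bar x_H\|<1/4$. In particular, rounding $x_{\rho(H)}$ yields $s_H$.
\end{lemma}
\begin{proof}
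\emph{Step 1: the reports are correct.} Suppose $\|o_\rho-A_\rho(p_\rho)\|\ge1/4$ for some slot of height $k$. Differentiate in $o_\rho$ along the unit vector in the direction $o_\rho-A_\rho(p_\rho)$. The term $\Phi_X$ contributes at least $K2^k/5$. The term $\Phi_0$ contributes a non-negative amount, because $\Gamma$ is convex and vanishes at $A_\rho(p_\rho)$. The term $-\hat U_Y$ contributes at least $-M2^k$. Hence $\|\nabla f(w)\|\ge1$, a contradiction. So $w$ lies in the open set
\[
\mathcal O=\{w:\ \|o_\rho-A_\rho(p_\rho)\|<1/4\text{ for all }\rho\}.
\]

On $\mathcal O$, if $a$ is an address of the slot $\rho$ with $\|p_\rho-a\|\le1/4$, then $\langle o_{\rho,r},\mathbf e(Y_{a,r})\rangle$ is within $1/4$ of $\cos(X_{a,r}-Y_{a,r})$. Since the input is good and $\cos(1/2)>3/4$, we get $\hat z_{a,r}=z_{a,r}$. Thus $\hat q_v=q_v$, and $\hat\omega_v=\omega_v$ whenever $v=1$ or $q_{v-1}>0$. By (c), $\hat U_Y=U$ on $\mathcal O$.

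Consequently $f=F+\Phi_X$ on $\mathcal O$, where $F=\Phi_0-U+\Psi_{\bar\xi}$ does not depend on the variables $o_\rho$ there. The gradient of $\Phi_X$ in the coordinates $2^{k(\rho)/2}o_\rho$ therefore has norm at most $K^{-3}$. By the chain rule and Lemma \ref{lem:regular}, its gradient in the other coordinates has norm at most $MK^{-3}$. Hence
\begin{equation}\label{eq:Fsmall}
\|\nabla F(w)\|\le K^{-2}.
\end{equation}
Since $\|\nabla_uU\|\le M$ and $\|\nabla_u\Psi_{\bar\xi}\|\le CK$, this implies $\|u\|\le C$. So $\gamma(u/\ell)=1$ near $w$, and $\|\nabla_y\Psi_{\bar\xi}\|\le CK$.

\emph{Step 2: an elementary estimate.} Let $\bar x\in\{0,1\}^d$ with $d\le2\lambda$, let $\|x-\bar x\|\ge1/16$, and put $e=(x-\bar x)/\|x-\bar x\|$. Then $\partial_e\Gamma(x)$ and $-\partial_e\omega(x-\bar x)$ are non-negative, and
\begin{equation}\label{eq:pull}
\partial_e\big(\Gamma(x)-\omega(x-\bar x)\big)\ge c/\lambda .
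\end{equation}
The second term gives this bound if $\|x-\bar x\|\le6\sqrt d$. Otherwise, convexity gives $\partial_e\Gamma(x)\ge\Gamma(x)/\|x-\bar x\|\ge\|x-\bar x\|/4$.

\emph{Step 3: the key is in place.} Call $v$ \emph{active} if $q_j<1/5$ for all its strict ancestors $j$, and $q_j>4/5$ for all left siblings $j$ of $v$ and of its ancestors. Then $\Pi_v=1$ near $w$. Let $v$ be an active leaf and $g=g(v)$. The weight of $W_g$ is $1$. By (b), near $w$ the function $F$ depends on $y$ only through
\[
\ell\big(\Gamma(y)-\omega(y-\bin(g))\big)+\Psi_{\bar\xi}.
\]
If $\|y-\bin(g)\|\ge1/16$, then \eqref{eq:pull} gives $\|\nabla F(w)\|\ge c/\lambda-CK/\ell$, contrary to \eqref{eq:Fsmall}. Thus $\gamma(y-\bin(g))=1$ and $\nabla_uF=K(u-\bar\xi_g)-\nabla_uU$. It follows that
\begin{equation}\label{eq:keyinplace}
\|u-\kappa_g\|\le2M/K+1/32<1/16 .
\end{equation}

\emph{Step 4: every active node has $q_v>4/5$.} We use induction on the height $k$. Suppose that $v$ is active and $q_v\le4/5$, and write $\rho=\rho(v)$. Then $\|p_\rho-a_v\|>1/8$. Using \eqref{eq:keyinplace} if $v$ is a leaf, we obtain $\|x_\rho-\bar x_v\|\ge1/16$. Let $\partial_e$ denote the derivative in $x_\rho$ along the unit vector in the direction $x_\rho-\bar x_v$.

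By (b), applied to the parent of $v$ if there is one, near $w$ the reward depends on $x_\rho$ only through $q_v$ and $\omega_v$. Hence
\[
\partial_eF=2^k\partial_e\Gamma+\frac{\partial U_H}{\partial q_v}(-\partial_eq_v)+\frac{\partial U_H}{\partial\omega_v}(-\partial_e\omega_v),
\]
and the three terms are non-negative by (a).

If $q_v\ge1/5$, then $-\partial_eq_v\ge c$, and (a) gives $\partial_eF\ge c2^k$. Suppose instead that $q_v<1/5$. If $v$ has children, the left one is active, so $q_{v'}>4/5$ by induction. Then the right one is active, so $q_{v''}>4/5$. Whether or not $v$ is a leaf, $\partial U_H/\partial\omega_v=2^k$, and \eqref{eq:pull} gives $\partial_eF\ge c2^k/\lambda$. In both cases $\|\nabla F(w)\|\ge c2^{k/2}/\lambda$, contrary to \eqref{eq:Fsmall}.

The root is active, so $q_H>0$. This is the assertion.
\end{proof}

\subsection{The cost of the keys}
The following lemma concerns the third group alone. It does not use \eqref{eq:regime}.

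\begin{lemma}\label{lem:keys}
There is an absolute constant $c_1\in(0,1)$ with the following property for all positive integers $N,b,Q$. Let $\kappa$ be uniform on $\mathcal C^N$, and let $Q$ players receive \eqref{eq:xi}. A protocol of length $B\le c_1NbQ$ outputs $\kappa$ with probability at most $2e^{-Nb/2}$.
\end{lemma}
\begin{proof}
Fix the seed and put $m=Nb$. There are at most $2^B$ outputs, so the probability of success is at most $2^B3^{-m}$. This settles the case in which $Q$ is below any given constant, provided $c_1$ is small. We now assume that $Q$ is large.

Regard $\kappa$ as a variable in $\R^m$. By the rectangle property, a transcript $\tau$ has probability $p_\tau(\kappa)=\prod_i p_i(\kappa)$, where $p_i(\kappa)=\PP(\kappa+\sigma G\in R_i)$ for suitable sets $R_i$. We ignore transcripts of probability zero. Differentiation gives $\nabla^2\log p_i=\sigma^{-2}(\Sigma_i-I)$, where $\Sigma_i$ is the covariance of $G$ given $\kappa+\sigma G\in R_i$. Lemma \ref{lem:gauss} and the Cauchy--Schwarz inequality yield
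\[
-\operatorname{tr}\nabla^2\log p_\tau\le\frac2{\sigma^2}\sum_i\sqrt{m\log(1/p_i)}\le\frac2{\sigma^2}\sqrt{mQ\log(1/p_\tau)} .
\]
Let $\phi(t)=-\E\log p_\tau(\kappa+\sqrt t\,G)$. The function $\log p_\tau$ and its first two derivatives grow at most polynomially. The heat equation and Jensen's inequality therefore give $\phi'\le\sigma^{-2}\sqrt{mQ\phi}$. Integrating up to $t=18/b$, we get
\[
\sqrt{\phi(t)}\le\sqrt{\phi(0)}+9\cdot2^{12}\sqrt{m/Q}.
\]
If $p_\tau(\kappa)\ge e^{-B}$, then $\phi(0)\le c_1mQ$. Hence $\phi(t)\le\phi(0)+m/4$, for $c_1$ small and $Q$ large.

Put $\bar p_\tau=\E\,p_\tau(\sqrt t\,G)$, so that $\sum_\tau\bar p_\tau=1$. By a shift of the Gaussian and Jensen's inequality,
\[
\bar p_\tau=\E\Big[p_\tau(\kappa+\sqrt t\,G)\,e^{-\langle\kappa,G\rangle/\sqrt t-\|\kappa\|^2/(2t)}\Big]\ge e^{-\phi(t)-\|\kappa\|^2/(2t)} .
\]
For $\kappa\in\mathcal C^N$ we have $\|\kappa\|^2/(2t)\le m/4$. Thus $p_\tau(\kappa)\le e^{m/2}\bar p_\tau+e^{-B}$ for every $\tau$ and every $\kappa\in\mathcal C^N$. Apply this to the output of each transcript and sum. The probability of success is at most $3^{-m}(e^{m/2}+1)\le2e^{-m/2}$.
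\end{proof}

\subsection{The cost of the last password}
It remains to show that the first two groups cannot find $s_H$ without all the keys. Let $\mu_z$ be the law of $(X,Y)$ in \eqref{eq:XY}, for an arbitrary binary table $z$. We first show that a large rectangle can test only a short list of rows.

\begin{lemma}\label{lem:list}
Let $R=R_1\times R_2$ satisfy $\mu_z(R)>0$, and let $d\ge1$ and $\eta\in(0,1)$. There is a list of at most $10n^2d^2\eta^{-1}\log(1/\mu_z(R))$ addresses with the following property. If $z'$ differs from $z$ in at most $d$ entries, none of them in a listed row, then $\mu_{z'}(R)\ge(1-\eta)\mu_z(R)$.
\end{lemma}
\begin{proof}
Put $\phi_1(D)=\PP(D+G/n\in R_1)$, $\phi_2(D)=\PP(D+\pi z+G/n\in R_2)$ and $\phi=\phi_1\phi_2$. These functions are smooth and positive on the torus, and $\mu:=\mu_z(R)=\E\phi(D)$. By Lemma \ref{lem:gauss}, $\|\nabla\log\phi_j\|^2\le2n^2\log(1/\phi_j)$. Hence $\|\nabla\sqrt\phi\|^2\le n^2\phi\log(1/\phi)$. By concavity,
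\[
\sum_{a,r}\big\|\partial_{a,r}\sqrt\phi\big\|_{2}^2\le n^2\mu\log(1/\mu),
\]
where $\|\cdot\|_2$ is the $L^2$ norm for uniform $D$. List the addresses $a$ for which $\|\partial_{a,r}\sqrt\phi\|_2^2>\eta\mu/(\pi d)^2$ for some $r$. Their number is as claimed.

The shift $e=\pi(z'-z)$ satisfies $2e=0$ on the torus. Therefore
\[
\mu_{z'}(R)=\E\,\phi_1(D)\phi_2(D+e)=\E\,\phi_1(D+e)\phi_2(D).
\]
Averaging the two expressions and using the arithmetic-geometric mean inequality gives
\[
\mu_{z'}(R)\ge\E\sqrt{\phi(D)\phi(D+e)}=\mu-\tfrac12\big\|\sqrt{\phi(\cdot+e)}-\sqrt\phi\big\|_2^2 .
\]
Shifting one unlisted entry by $\pi$ changes $\sqrt\phi$ by at most $\sqrt{\eta\mu}/d$ in $L^2$. By the triangle inequality and translation invariance, the last norm is at most $\sqrt{\eta\mu}$.
\end{proof}

With these lists we can replace the first two groups by a simulation that knows only the rows found so far.

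\begin{proposition}\label{prop:password}
Under \eqref{eq:regime}, a protocol that outputs $s_H$ with probability at least $0.66$ on the random input has length greater than $c_1NbQ$.
\end{proposition}
\begin{proof}
Suppose not. Fix a seed that preserves the probability of success, and pad the protocol to exactly $B$ bits, with $1\le B\le c_1NbQ\le nPT$. For a prefix $\tau$ of a transcript, the pairs $(X,Y)$ consistent with $\tau$ form a rectangle $R_\tau$. Conditionally on the passwords and the keys,
\[
\PP(\tau)=\mu_z(R_\tau)\,\nu_\kappa(\tau),
\]
where $\nu_\kappa(\tau)$ is the probability that the inputs of the third group are consistent with $\tau$.

For $0\le j\le H$, let $z^j$ be the table that keeps the rows $a_1,\dots,a_j$ of $z$ and is zero elsewhere. It is determined by $s_1,\dots,s_{j+1}$ and the keys of the leaves numbered at most $j$. Put $\PP_j(\tau)=\mu_{z^j}(R_\tau)\nu_\kappa(\tau)$. Write $\PP(1|\tau)$ and $\PP_j(1|\tau)$ for the conditional probabilities that the next bit is $1$. They agree if the speaker is in the third group. Otherwise $\PP_j(1|\tau)$ depends only on $z^j$ and $\tau$. All these laws have the same null prefixes, which we discard.

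\emph{Step 1: the lists.} Put $\eta=1/(800B(H+1))$ and $d=H(\lambda+1)$. Attach to $(z^j,R_\tau)$ the list of Lemma \ref{lem:list} if $\mu_{z^j}(R_\tau)\ge\eta2^{-B}$, and the empty list otherwise. For $|\tau|<B$, let $\mathcal L_j(\tau)$ be the union of the lists attached to $(z^j,R_{\tau'0})$ and $(z^j,R_{\tau'1})$, over all prefixes $\tau'$ of $\tau$, including $\tau$ itself. This set depends only on $z^j$ and $\tau$, and it grows along a transcript. Its size is at most an integer $\Lambda\le(nPT)^{C}$. Since $\lambda\le n$, the exponent does not depend on $C_1$.

Call $\tau$ \emph{$j$-clean} if $\mathcal L_j(\tau)$ contains none of $a_{j+1},\dots,a_H$. Fix the passwords, the keys and $j$, and stop the protocol at its end or at the first prefix that is not $j$-clean. Each non-empty stopped prefix $\tau$ extends a $j$-clean prefix by one bit. By Lemma \ref{lem:list}, either $\PP(\tau)\ge(1-\eta)\PP_j(\tau)$ or $\PP_j(\tau)<\eta2^{-B}$. There are at most $2^B$ stopped prefixes, so their laws under $\PP$ and $\PP_j$ are within $2\eta$ in total variation. Moreover,
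\[
\PP(\tau)\,|\PP(1|\tau)-\PP_j(1|\tau)|\le|\PP(\tau1)-\PP_j(\tau1)|+|\PP(\tau)-\PP_j(\tau)| .
\]
Summing this inequality gives, for each $t<B$,
\begin{equation}\label{eq:onebit}
\sum_{\tau\ j\text{-clean},\ |\tau|=t}\PP(\tau)\,|\PP(1|\tau)-\PP_j(1|\tau)|\le8\eta .
\end{equation}

\emph{Step 2: the simulation.} Start with $j=0$ and an empty $\tau$, and repeat the following $B$ times.
\begin{itemize}
\item[i)] While $j<H$ and $a_{j+1}\in\mathcal L_j(\tau)$, increase $j$ by one.
\item[ii)] If the next speaker is in the third group, append its bit to $\tau$. Otherwise append a random bit that equals $1$ with probability $\PP_j(1|\tau)$.
\end{itemize}
Call the run \emph{lucky} if, at some moment, the current list $\mathcal L_j(\tau)$ contains an address $a_v$ with $v\ge j+2$. Up to the moment at which the counter leaves the value $j$, the run does not depend on $s_{j+2},\dots,s_H$. The last list with index $j$ contains the earlier ones, and each of its addresses belongs to a single node. So the run is lucky with probability at most $H\Lambda2^{-\lambda}$, which is below $0.01$ for $C_1$ large.

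As long as no luck has occurred, $\tau$ is $j$-clean whenever ii) is executed. Couple the simulation with the real protocol bit by bit, conditionally on the passwords and the keys. By \eqref{eq:onebit}, they disagree before any luck with probability at most $8\eta B(H+1)=0.01$. Hence the simulated transcript yields $s_H$ with probability at least $0.64$.

A run that ends with $j\le H-2$ does not depend on $s_H$. The probability that the run ends in this way and yields $s_H$ is thus at most $2^{-\lambda}$. So, with probability at least $0.6$, the final counter is at least $H-1$. In this event the true address of every leaf has been found in a list.

\emph{Step 3: recovering all the keys.} We turn the simulation into a protocol for the third group alone. Its seed supplies the passwords and the random bits in ii). For each block, the seed also supplies a uniform guess of the time at which the first leaf of the block is found, and of the position of its address in the list at that time. The guessed address provides the key of the block. All other tests in i), and all the tables $z^j$, can then be computed from the passwords and the keys obtained so far.

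In the event of Step 2, all guesses are right with probability at least $(B\Lambda)^{-N}$. The players then reproduce the simulation and output $\kappa$. They write at most $B$ bits in any case. Lemma \ref{lem:keys} gives
\[
0.6\,(B\Lambda)^{-N}\le2e^{-Nb/2}.
\]
This is false, because $b\ge50\lambda^2$ and $\log(B\Lambda)\le\lambda$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $P\ge3$, $T=L\Delta/\epsilon^2\ge2^{13}$ and $n\ge C\log^2(PT)$. The least length $B^*$ of a protocol that solves Problem \eqref{eq:problem} under Assumptions \ref{ass:smooth}--\ref{ass:gap} satisfies
\[
\frac{n\,(P+\sqrt P\,T)}{\log^C(nPT)}\ \le\ B^*\ \le\ C\,n\,(P+\sqrt P\,T)\log(nPT).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Proposition \ref{prop:upper}. For the lower bound, note first that a protocol for $(L,\Delta,\epsilon)$ solves the problem for any $(L_0,\Delta_0,\epsilon_0)$ with $L_0\Delta_0/\epsilon_0^2\le T$. It suffices to apply it to the functions $w\mapsto\epsilon f_i(aw)/(\epsilon_0a)$, where $a=L\epsilon_0/(L_0\epsilon)$.

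Take $N=1$, $b=n$ and $Q=P$ in \eqref{eq:xi}, and let $f_i(w)=\|w-\xi_i\|^2/2$. With probability at least $0.99$ we have $\|\bar\xi-\kappa\|\le1/32$. The gap is then at most $8$, and a $(1/32)$-stationary point determines $\kappa$. Since $8\cdot32^2=2^{13}$, Lemma \ref{lem:keys} gives $B^*>c_1nP$. This proves the theorem if $T<4K^{13}\sqrt P$.

Otherwise \eqref{eq:regime} holds, provided $C$ is large. Use the instance of Lemma \ref{lem:regular} with $\epsilon_0=K^{-3}$, for which $L_0\Delta_0/\epsilon_0^2=K^{11}2^h\le T$. Extend the protocol arbitrarily to components on which it is not defined. By Lemma \ref{lem:stationary}, it finds $s_H$ with probability at least $0.99\cdot2/3=0.66$. Proposition \ref{prop:password} gives
\[
B^*>c_1NbQ\ge\frac{c_1}{24K^{13}}\,n\sqrt P\,T .
\]
Since $K$ is bounded by a fixed power of $\log(nPT)$, the two lower bounds give the assertion.
\end{proof}

\section{Consequences for controlled minibatch algorithms}
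\label{sec:consequences}
We return to the question of the introduction. To include the watchdog and the linesearch at no charge, we allow a cyclic algorithm to make \emph{extra evaluations} between epochs. In an extra evaluation it chooses a point $w$ from its state and seed, and receives all the losses $f_1(w),\dots,f_P(w)$, each rounded to $B_0$ bits by the same rule. These evaluations are not counted as epochs.

\begin{proposition}\label{prop:minibatch}
Let $P\ge3$, $T\ge2^{14}$ and $n\ge C\log^2(PT)$, with $C$ a large absolute constant. Consider a randomized algorithm that solves Problem \eqref{eq:problem} under Assumptions \ref{ass:smooth}--\ref{ass:gap}.
\begin{enumerate}
\item[i)] If it has the form of Algorithm \ref{alg:general}, with any rule for choosing the batches, then
\[
VS\ge n(P+\sqrt P\,T)/\log^C(nPT).
\]
\item[ii)] If it has the form of Algorithm \ref{alg:general} and makes $J$ epochs in the cyclic order, with at most $J_0$ extra evaluations, then
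\[
JS+J_0B_0\ge nT/\log^C(nT).
\]
\item[iii)] If it has unlimited memory and asks arbitrary questions, each about one component and each with an answer of $B_0$ bits, then it asks at least $n(P+\sqrt P\,T)/(B_0\log^C(nPT))$ questions in the worst case.
\end{enumerate}
\end{proposition}
\begin{proof}
For i), write the state on the board after each visit. For iii), write each answer on the board. Both claims then follow from Theorem \ref{thm:main}.

For ii), split $1,\dots,P$ into three consecutive intervals of lengths $P_j\ge P/5$. Given a three-player instance $(g_1,g_2,g_3)$ with smoothness constant $L/2$, put $f_i=Pg_j/(3P_j)$ on the $j$-th interval. The components are $L$-smooth and their average is unchanged. The three players simulate an epoch with $3S$ bits and an extra evaluation with $3B_0$ bits. Apply Theorem \ref{thm:main} with three players and $T/2$ in place of $T$.
\end{proof}

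For $S$ of order $n\log(nPT)$, parts i) and ii) match Proposition \ref{prop:upper} up to logarithmic factors. In finite precision, \CMALight\ is a cyclic algorithm that keeps a bounded number of vectors. By ii), with numbers of polylogarithmic length it needs as many epochs in the worst case as full-batch gradient descent, up to logarithmic factors. The same holds for every variant with that memory, whatever is done within a batch. It still holds if the objective is evaluated for free between epochs, unless this is done nearly $nT$ times. By i), a random or adaptive choice of the batches gains at most a factor $\sqrt P$, up to logarithms, and gradients alone already achieve this.

\section{Conclusions and further research}
\label{sec:conclusions}
We have determined, up to polylogarithmic factors, how much information must be drawn from the components of a smooth non convex finite sum in order to find a stationary point. The result holds for at least three components and in every dimension above $C\log^2(PT)$. The batch losses, or any other by-product of an epoch, may help to choose the stepsize or to speed up particular problems. With nearly linear memory they cannot improve the worst-case number of accesses to the data by more than logarithmic factors.

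Several questions remain. Our hard components contain tables of size exponential in $n$, so the theorem does not cover losses with a short description, and it would be useful to know how short the description can be made. The proof uses three groups of players and does not treat $P=2$. We have not optimized the power of the logarithm. Finally, for Random Reshuffling we obtain only the general bound of Proposition \ref{prop:minibatch}\,i), which we do not claim to be tight for that order.

\end{document}
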